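# Hiding Local Borsuk-Ulam: Overlaps, Auditors, and Replicability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Borsuk-Ulam theorem provides a point in about $d/2$ sets of any open antipodal-free cover of the $d$-sphere. In learning theory, it provides a distribution on which a given learner has many likely outputs. We ask whether such a point or distribution can be *found*, even if we settle for a much smaller multiplicity $t$.

We show that exhaustive search in $O(t)$ dimensions is essentially optimal. For $L$-Lipschitz covers, finding a point in $t\ge3$ sets has randomized query complexity $L^{\Theta(t)}$ whenever $L\ge d^{C\log t}$. The same bound holds for finding $t$ colors in Sperner's lemma, with mesh $1/L$.

In learning theory, we equip any list-replicable learner with a secret key so that exposing a list of size $t\geq 3$ takes $n^{\Omega(t)}$ black-box runs, where $n$ is the sample size. This is sharp up to the constant in the exponent. In particular, every Littlestone class has agnostic learners that appear to have list size two at every accuracy, although no infinite class admits a bounded list size.

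## 1 Introduction

Topological proofs show that an object exists without saying where it is. For Brouwer's theorem this gap is inherent: locating a fixed point takes exponentially many evaluations of the map [HPV89]. When topology is used to prove an impossibility result, the gap becomes an opportunity. The object is then an input on which an algorithm fails, and the designer of the algorithm may try to put it where nobody can find it.

Chase, Chornomaz, Moran and Yehudayoff [CCMY24] derived such impossibility results from a local form of the Borsuk-Ulam theorem. It says that in any finite open cover of $\mathbb S^d$ by sets containing no antipodal pair, some $\lceil (d+3)/2\rceil$ sets meet. Because the conclusion is a multiplicity, one can ask for part of it. *How large an overlap can be found with a given number of queries? How long a list can a learner be caught using?*

We answer both questions up to constant factors, once the resolution or the sample size is large enough. The main results are Theorems A to D; other statements are numbered.

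**Replicable Learning.** A learner is list replicable if, on each distribution, its output almost always falls in a short list [CMY23, DPVV23]. The list size must be at least the VC dimension [CMY23, BHHLT26] and at least half the dual VC dimension [CCMY24]. For agnostic learning of an infinite class, it must grow without bound as the accuracy improves [CCMY24]. We consider an *auditor*, who runs the learner on adaptively chosen samples and then names a distribution requiring a long list.

- Every list-replicable learner can be modified so that exposing a list of size $t\ge3$ takes $n^{\Omega(t)}$ runs (Theorem C). The constant in the exponent is independent of the class and the accuracy. This applies to agnostic learning of all Littlestone classes (Corollary 7).
- For classes of VC dimension at least $2t-2$, and for sufficiently accurate agnostic learning of infinite classes, $(tn)^{O(t)}$ runs suffice against every learner (Theorem D).

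**Topology.** These results rest on a general way of shrinking covers.

- Every Lipschitz cover of bounded overlap has a random shrinking in which overlaps of three or more sets are hard to find (Theorem A).
- Finding $t$ of the sets promised by the local Borsuk-Ulam theorem takes $L^{\Theta(t)}$ queries (Theorem B). The analogous bound for Sperner's lemma (Corollary 4) strengthens the query lower bound of Gao, Roghani, Rubinstein and Saberi [GRRS24].

## 2 Main Results

Logarithms are in base two, and $c,C>0$ are absolute constants that may differ between statements. The sphere carries the Euclidean metric. All other distances are in the supremum norm $\|\cdot\|$ unless indicated. We write $x_+=\max(x,0)$ and $\operatorname{clip}(x)=\min(x_+,1)$.

### 2.1 Topology

A set $A\subseteq\mathbb S^d$ is *antipodal-free* if it is disjoint from $-A$.

**Theorem 1** ([CCMY24, Theorem A]). *Let $d\ge1$. In every finite cover of $\mathbb S^d$ by open antipodal-free sets, some point lies in at least $\lceil(d+3)/2\rceil$ sets.*

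We present a cover to an algorithm through membership weights.

**Definition 2** (Lipschitz covers and prunings). Let $V$ be a linearly ordered set of labels. Let $\Sigma(V)$ be the set of finitely supported vectors in $[0,1]^V$ whose largest entry is $1$. An *$L$-Lipschitz cover* of a metric space $Z$ is an $L$-Lipschitz map $\varphi:Z\to\Sigma(V)$. Its sets are $\{x:\varphi(x)_v>0\}$ for $v\in V$. A *pruning* is a map $R:\Sigma(V)\to\Sigma(V)$ with $\operatorname{supp}R(p)\subseteq\operatorname{supp}p$ for all $p$.

If $R$ is a pruning, then the sets of $R\circ\varphi$ are subsets of those of $\varphi$, and they still cover $Z$.

**Definition 3** (Hidden sets). Let $F$ be a random map, and let $B$ be a subset of its domain that depends on $F$. We call $B$ *$Q$-hidden* if every algorithm making at most $Q$ queries to $F$ outputs a point of $B$ with probability at most $1/Q$. Algorithms are adaptive, randomized and computationally unbounded, and they know the distribution of $F$.

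**Theorem A** (Hiding overlaps). *For every $V$, $d\ge3$ and $L\ge1$ there is a random $L$-Lipschitz pruning $R$ with the following property. For every $3\le t\le d$ such that $L\ge d^{C\log t}$, the set*
$$\{p:\ |\operatorname{supp}p|\le d,\ \ |\operatorname{supp}R(p)|\ge t\}$$
*is $L^{ct}$-hidden.*

Pruning an antipodal-free cover cannot remove its large overlaps, since Theorem 1 applies to the pruned cover too. It does make them about as hard to find as possible.

**Theorem B** (Finding an overlap). *Let $3\le t\le\lceil(d+3)/2\rceil$ and $L\ge d^{C\log t}$. Given a finite $L$-Lipschitz antipodal-free cover of $\mathbb S^d$, the randomized query complexity of finding a point in $t$ of its sets is $L^{\Theta(t)}$. The constants in the exponent are absolute.*

The upper bound searches a subsphere of dimension $2t-4$, so the remaining dimensions are of essentially no help. The restriction $t\ge3$ is necessary: bisecting an arc from $x$ to $-x$ finds a point in two sets with $O(\log L)$ queries.

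For comparison with earlier work, consider the probability vectors in $\mathbb R^d$ whose entries are multiples of $\varepsilon$, where $1/\varepsilon$ is an integer. A *Sperner coloring* gives each such grid point $x$ a color in $\operatorname{supp}x$.

**Corollary 4.** *Let $3\le t\le d$ and $1/\varepsilon\ge d^{C\log t}$. Given a Sperner coloring, the randomized query complexity of finding $t$ differently colored grid points, pairwise within distance $\varepsilon$, is $(1/\varepsilon)^{\Theta(t)}$.*

The closest earlier work is [GRRS24]. It introduced the case $t=3$, proved it PPAD-complete, and gave a query lower bound of roughly $(1/\varepsilon)^{\Omega(1/d)}$. That bound is informative only for $d=O(\log(1/\varepsilon))$. Corollary 4 gives the correct exponent, up to a constant, as a function of $t$. For each fixed $t$ it also allows $d$ to be a power of $1/\varepsilon$. At the other extreme, Rubinstein [Rub16] used error-correcting codes to show that Brouwer's problem stays hard when a small constant fraction of the coordinates may be ignored. This corresponds to $t=(1-\delta)d$.

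Our proof borrows the use of codes from [Rub16], and it shares with [GRRS24] the idea of composing hard instances. The difficulty is that Lipschitz constants multiply under composition. We control them in two ways. Many instances run side by side in a tournament, where their constants do not multiply. Also, an instance of higher dimension needs a smaller Lipschitz constant for the same hardness, so the costs of successive rounds form a convergent series.

We do not know whether the factor $\log t$ in the hypothesis is needed.

**Question 5.** Does Theorem B hold for all $t$ as soon as $L\ge d^{C}$?

### 2.2 Learning Theory

Let $\mathcal H\subseteq\{\pm1\}^X$ be a class and $\mathcal D$ a distribution on $X\times\{\pm1\}$. The *excess error* of $h$ is $\operatorname{err}_{\mathcal D}(h)-\inf_{h'\in\mathcal H}\operatorname{err}_{\mathcal D}(h')$, where $\operatorname{err}_{\mathcal D}$ is the probability of misclassification. For a learning rule $\mathcal A$ with sample size $n$, let
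$$\ell_\delta(\mathcal A,\mathcal D)=\min\Big\{|\mathcal L|:\ \Pr_{S\sim\mathcal D^n}[\mathcal A(S)\in\mathcal L]\ge1-\delta\Big\}.$$

A *keyed* rule depends on a random key, which is drawn once and reused in every run. An *auditor* knows the rule but not the key. It submits arbitrary samples, sees the resulting hypotheses, and finally outputs a distribution.

This model lies between two familiar ones. In replicability with shared randomness [ILPS22], the distribution is independent of the key, and one aims for lists of size one. In list replicability, the distribution may depend arbitrarily on the rule.

**Theorem C** (Learners that withstand audits). *Let $\mathfrak D$ be a family of distributions, let $d\ge3$, and let $\mathcal A_0$ be a rule with sample size $n_0$. Suppose that on each $\mathcal D\in\mathfrak D$, the output of $\mathcal A_0$ lies in a list $\mathcal L_{\mathcal D}$ of size at most $d$ with probability at least $1-\frac1{8d}$.*

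*For every integer $M\ge d^C$ there is a keyed rule $\mathcal A$ with sample size $Mn_0$ such that, for $\delta=e^{-\sqrt M}$:*

1. *For every key and every $\mathcal D\in\mathfrak D$, the output of $\mathcal A$ lies in $\mathcal L_{\mathcal D}$ with probability at least $1-\delta$.*
2. *For every $t\ge3$ with $M\ge d^{C\log t}$, an auditor making at most $M^{ct}$ queries outputs some $\mathcal D\in\mathfrak D$ with $\ell_\delta(\mathcal A,\mathcal D)\ge t$ with probability at most $M^{-ct}$.*

By the first item, $\mathcal A$ inherits the accuracy of $\mathcal A_0$, whatever the key. For fixed $t$, the overhead in samples is polynomial in the original list size.

The following result supplies $\mathcal A_0$ in the agnostic setting.

**Theorem 6** ([BGHH25]; see also [HM25]). *If $\mathcal H$ has finite Littlestone dimension, then for every $\varepsilon>0$ there is $d$ such that the following holds for every $\delta>0$. Some rule, on every distribution, outputs with probability at least $1-\delta$ a member of a list of $d$ hypotheses, each of excess error at most $\varepsilon$.*

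For large $n$, the integer $M=\lfloor n/n_0\rfloor$ exceeds both $\sqrt n$ and $d^{C\log d}$. Lists longer than $d$ never occur, by the first item of Theorem C. We obtain:

**Corollary 7.** *Let $\mathcal H$ have finite Littlestone dimension and let $\varepsilon>0$. For all sufficiently large $n$ there is a keyed rule $\mathcal A$ with sample size $n$ such that, for $\delta=e^{-n^{1/4}}$:*

- *For every key and distribution, the excess error is at most $\varepsilon$ with probability at least $1-\delta$.*
- *For every $t\ge3$, an auditor making at most $n^{ct}$ queries finds $\mathcal D$ with $\ell_\delta(\mathcal A,\mathcal D)\ge t$ with probability at most $n^{-ct}$.*

So an auditor with $n^{c}$ queries sees lists of size at most two, and one with $n^q$ queries sees lists of size $2+O(q)$. Neither bound depends on $\mathcal H$ or $\varepsilon$. The next result shows that this tradeoff is the right one.

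**Theorem D** (An auditor for every learner). *Let $t\ge2$, and assume one of the following.*

- *$\mathrm{VC}(\mathcal H)\ge2t-2$, $\varepsilon<1/2$, and $\mathfrak D$ consists of the realizable distributions.*
- *$\mathcal H$ is infinite, $\varepsilon$ is sufficiently small in terms of $\mathcal H$ and $t$, and $\mathfrak D$ consists of all distributions.*

*There is an auditor with the following guarantee. Let $\mathcal A$ be any rule with sample size $n$ whose excess error on each $\mathcal D\in\mathfrak D$ is at most $\varepsilon$ with probability at least $1-\frac1{2t}$. After $(tn)^{O(t)}$ queries, with probability at least $2/3$, the auditor outputs $\mathcal D\in\mathfrak D$ such that $\ell_\delta(\mathcal A,\mathcal D)\ge t$ for all $\delta<\frac1{4t}$. For $t=2$, $\operatorname{polylog}(n)$ queries suffice.*

All of these results concern black-box access. It would be interesting to know whether the same tradeoff holds, under a complexity assumption, against time-bounded auditors who can read the learner's code.

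## 3 Proof of Theorem A

### 3.1 Hidden Fixed Points

The source of hardness is Brouwer's theorem. Lower bounds of the following kind go back to [HPV89], and for randomized algorithms to [CT07, Bab16]. We include a proof because we need the success probability to be small uniformly in both parameters.

**Lemma 8.** *There are constants $a>0$ and $N_0\ge1$ such that for all $m\ge2$ and $N\ge N_0$ there is a random $N$-Lipschitz map $f:[0,1]^m\to[0,1]^m$ for which*
$$\operatorname{Fix}(f)=\{y:\|f(y)-y\|\le1/N\}$$
*is $N^{am}$-hidden.*

By averaging, it suffices to consider deterministic algorithms.

*Proof for $m\ge20$.* As in [HPV89], we hide the fixed points at the end of a long path. Let $r$ be at most a small absolute constant, and put $T=\lfloor r^{-m/10}\rfloor$. Call the last coordinate the *height*. Let $v_0=(0,\dots,0,1)$, and let $v_1,\dots,v_T$ be independent uniform points of the cube at height $0$. Define $\pi(i)=v_i$, interpolate linearly, and keep $\pi$ constant on each side of $[0,T]$. We use the following estimate.

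$(*)$ If a fixed linear combination of the $v_i$ has a coefficient of absolute value at least $1/3$ at some $i\ge1$, then it lies within $2r$ of a given point with probability at most $(12r)^{m-1}$.

Call the path *good* if $\|\pi(s)-\pi(s')\|\ge r\min(1,|s-s'|)$ for all $s,s'\in[0,T]$. The vector $(\pi(s')-\pi(s))/\min(1,|s-s'|)$ is a combination of at most four vertices, with coefficients in $[-1,1]$, to which $(*)$ applies. This is clear for points on the same segment or on nonadjacent segments. For $s=j-\alpha$ and $s'=j+\beta$ on adjacent segments, the unnormalized coefficients are $-\alpha,\ \alpha-\beta,\ \beta$, and $\max(|\alpha-\beta|,\beta)\ge(\alpha+\beta)/3$.

Round the coefficients away from zero to multiples of $r/4$. A union bound shows that the path fails to be good with probability at most
$$(T+1)^4(9/r)^4(12r)^{m-1}\le r^{m/4}.$$
If it fails, set $f\equiv v_0$.

Suppose the path is good. Put $\eta=r/100$ and $u(x)=\operatorname{dist}(x,\pi([0,T]))/\eta$. When $u(x)\le4$, let $s(x)$ be the mean of $s\in[0,T]$ under the weight $(5\eta-\|x-\pi(s)\|)_+$. This weight has integral at least $\eta^2/2$, and its support has diameter at most $1/10$. Hence $s(x)$ is locally $O(\eta^{-2})$-Lipschitz. It is also within $1/10$ of the parameter $s^*$ of a nearest point of the path. Writing $u=u(x)$ and $s=s(x)$, define
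$$f(x)=\begin{cases}\pi(s+1)&u\le1,\\ \pi(s+2-u)&1\le u\le3,\\ (4-u)\,\pi(s-1)+(u-3)\,v_0&3\le u\le4,\\ v_0&u\ge4.\end{cases}$$
This map is $O(\eta^{-2})$-Lipschitz. We claim that $\|f(x)-x\|\ge\eta$ unless $u\le1$ and $s>T-1$.

- If $u\le1$ and $s\le T-1$, the displacement is at least $0.9r-\eta$.
- If $u\ge1$ and $f(x)$ is on the path, the displacement is at least $\eta$.
- The remaining case is $3\le u\le4$ and $s>2$. Then $x$ has height at most $4\eta$, and $f(x)$ has height $u-3$. We are done if $u-3\ge5\eta$. Otherwise the displacement is at least $\|\pi(s-1)-\pi(s^*)\|-9\eta\ge0.9r-9\eta$.

So for a suitable $N=\Theta(r^{-2})$, the map is $N$-Lipschitz and $\operatorname{Fix}(f)$ lies within $r$ of $\pi([T-2,T])$.

Consider an algorithm with at most $T/10$ queries, and treat its output as one more query. Simulate it by answering the $j$-th query $x_j$ with the map built from the prefix $v_0,\dots,v_{4j}$. Then $x_j$ depends only on $v_0,\dots,v_{4j-4}$. Apply $(*)$ to an $r$-net of each later segment. The probability that some $x_j$ is within $r$ of $\pi([4j-3,T])$ is at most $T^2(2/r)(12r)^{m-1}\le r^{m/4}$.

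If this does not happen and the path is good, then all simulated answers agree with $f$, and the output is outside $\operatorname{Fix}(f)$. Hence $\operatorname{Fix}(f)$ is $r^{-m/20}$-hidden. ∎

*Proof for $m<20$.* By mapping the extra coordinates to $0$ and decreasing $a$, we may assume $m=2$. We work in the square $[0,M]^2\subset\mathbb C$, divided into unit cells, where $M$ is a large integer.

For a boundary vertex $v$, let $\theta(v)\in[0,1)$ be such that $e^{2\pi i\theta(v)}$ points from $v$ to the center. Put $\theta=0$ at interior vertices. Counterclockwise along the boundary, $\theta$ increases in small steps, except on one edge $e_0$ where it wraps around.

The *crossing function* of a path of cells assigns $+1$ to oriented edges crossed from right to left, $-1$ to their reversals, and $0$ to the rest. For each cell $z$, fix a simple path that enters the square through $e_0$ and ends in $z$, and let $\chi_z$ be its crossing function.

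Choose a uniformly random cell $z$. Let $H$ be $0$ at boundary vertices, and independent and uniform in $\{1,\dots,M^4\}$ at interior vertices. For an oriented edge $uv$, put
$$\omega(uv)=\theta(v)-\theta(u)+H(v)-H(u)+\chi_z(uv).$$
Around every cell other than $z$, the sum of $\omega$ is zero. On such a cell, choose corner values that are congruent to $\theta$ modulo $1$ and have differences $\omega$. Interpolate them bilinearly and apply $x\mapsto e^{2\pi ix}$. Define the values on the edges of $z$ in the same way, and extend linearly along rays to the value $0$ at its center.

This gives an $O(M^4)$-Lipschitz vector field $g$ that has unit length outside $z$. On each side of the square, the inward component of $g$ is at least $1/\sqrt2$.

Let $f(x)$ be $x+g(x)$, with each coordinate truncated to $[0,M]$. Let $\eta$ be a small multiple of $M^{-4}$. A point within $\eta$ of a side moves inward by at least $1/2$. Any other point outside $z$ moves by at least $\eta$. After rescaling to the unit square, $f$ is $N$-Lipschitz and $\operatorname{Fix}(f)\subseteq z$, for every $N\ge CM^5$.

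A query to $f$ can be answered from the values of $\omega$ on the four edges of one cell. We let the algorithm query cells, and make it end by querying the at most four cells containing its output. Call a cell *free* if its row and column contain no queried cell. Call $H$ *safe* if all its interior values lie in $(3M,M^4-3M]$. Safety fails with probability at most $6/M$.

We claim that if $z$ and $z'$ are both free after a transcript $\tau$, then
$$\Pr[\tau\text{ and }H\text{ safe}\mid z]\le\Pr[\tau\mid z'].\tag{1}$$
Join $z$ to $z'$ along the row of $z$ and the column of $z'$. The crossing function $\chi$ of this path vanishes on the edges of all queried cells. The function $\chi_z+\chi-\chi_{z'}$ sums to zero around every cell and vanishes on the boundary. It therefore equals $\psi(v)-\psi(u)$ on each edge $uv$, for an integer function $\psi$ that vanishes on the boundary and satisfies $|\psi|\le3M$. Replacing $(z,H)$ by $(z',H+\psi)$ changes $\omega$ by $\chi$, so it preserves $\tau$. This proves (1).

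During the first $M/2$ queries, at least $M^2/4$ cells are free, and each query removes at most $2M$ of them. Average (1) over the free cells $z'$. It follows that a given query removes $z$, with $H$ safe, with probability at most $8/M$. So an algorithm with $q\le\sqrt M$ queries succeeds with probability at most $(8(q+4)+6)/M$. Hence $\operatorname{Fix}(f)$ is $(\sqrt M/10)$-hidden, and we take $M=\Theta(N^{1/5})$. ∎

### 3.2 Breaking Ties

We next perturb $k$ numbers so that a near-tie among most of them reveals a fixed point. The perturbation is a word of an error-correcting code over the reals.

**Lemma 9.** *There is $b>0$ such that for every $k\ge3$ there are an integer $m=m(k)$ with $\max(2,bk)\le m\le k$ and a matrix $E\in\{0,1\}^{k\times m}$ with the following property. For all $y\in\mathbb R^m$ and $z\in\mathbb R$, at least $k/5$ entries of $Ey+z\mathbf1$ have absolute value at least $\|y\|/2$.*

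*Proof.* Let $u$ be uniform in $\{0,1\}^m$. Flipping the bit at which $|y_i|$ is largest changes $\langle u,y\rangle$ by $\|y\|$. Hence $|\langle u,y\rangle+z|\ge\|y\|/2$ with probability at least $1/2$.

These events are unions of two half-spaces, so they form a family of VC dimension $O(m)$. By uniform convergence, there is a constant $C_0\ge1$ such that for every $k\ge C_0m$, some $k$ rows approximate all their probabilities to within $1/4$. This settles $k\ge2C_0$, with $m=\lfloor k/C_0\rfloor$.

For smaller $k$, take $m=2$ and repeat the rows $(0,0),(1,0),(0,1)$ cyclically. Each of the $\lfloor k/3\rfloor\ge k/5$ complete triples contains a suitable entry. ∎

An *instance of type $(k,N)$* is a random map from Lemma 8 with parameters $m(k)$ and $N$. A query to an instance $f$ is a *hit* if it lies in $\operatorname{Fix}(f)$. The hits are $N^{abk}$-hidden.

**Lemma 10.** *Let $f$ be an instance of type $(k,N)$ and let $0<\sigma\le1$. There is a map $G:\mathbb R^k\to\Sigma([k])$, evaluated with one query to $f$, such that:*

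1. *$G$ is $(24k^2N^2/\sigma)$-Lipschitz.*
2. *If $G(\lambda)_j>0$, then $\lambda_j>\max_i\lambda_i-\sigma$.*
3. *If the query is not a hit, then $|\operatorname{supp}G(\lambda)|\le0.9k$.*

*Proof.* Put $\alpha=\sigma/(2m)$ and $\eta=\alpha/(2N)$. Let $W\subseteq\mathbb R^k$ consist of the vectors that differ in fewer than $k/10$ entries from some $\alpha Ey+z\mathbf1$, with $y\in[0,1]^m$ and $z\in\mathbb R$.

Suppose $w,w'\in W$ arise from $y,y'$. Fewer than $k/5$ entries are altered in one or the other, so Lemma 9 gives $\|w-w'\|\ge\alpha\|y-y'\|/2$. Thus $w\mapsto y$ is well defined and $(2/\alpha)$-Lipschitz. Extend each coordinate to $\mathbb R^k$ with the same Lipschitz constant (McShane's theorem), and clip it. This gives a decoder $Y:\mathbb R^k\to[0,1]^m$. Define
$$\mu=\lambda-\alpha Ef(Y(\lambda)),\qquad G(\lambda)_j=\Big(1-\frac{\max_i\mu_i-\mu_j}{\eta}\Big)_+.$$

The map $\lambda\mapsto\mu$ is $(1+2mN)$-Lipschitz, which gives the first item. The second holds because $0\le\lambda_j-\mu_j\le\sigma/2$ and $\eta\le\sigma/2$.

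For the third, suppose the support has more than $0.9k$ elements. Put $y=f(Y(\lambda))$ and $z=\max_i\mu_i$. On the support, $\lambda$ is within $\eta$ of $\alpha Ey+z\mathbf1$. Correcting these entries gives $w\in W$ with $Y(w)=y$ and $\|w-\lambda\|\le\eta$. Therefore
$$\|f(Y(\lambda))-Y(\lambda)\|=\|Y(w)-Y(\lambda)\|\le2\eta/\alpha=1/N,$$
and the query is a hit. ∎

### 3.3 One Round of Pruning

Lemma 10 works with $k$ fixed coordinates, whereas the support of $p$ moves around in $V$. We therefore apply the lemma to the gaps between the sorted entries of $p$, and we let the gaps compete in a tournament.

**Lemma 11.** *Let $k\ge3$, $h\ge1$ and $D\ge k^h$ be integers, and let $N\ge N_0$. There is a $D^{10}N^2$-Lipschitz pruning $R$, evaluated with one query to each of at most $D$ independent instances of type $(k,N)$, with the following property. If $|\operatorname{supp}p|\le D$ and no query is a hit, then*
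$$|\operatorname{supp}R(p)|\le\lceil D/k^h\rceil\,(0.9k)^h.$$

*Proof.* Let $p_{(j)}$ be the $j$-th largest entry of $p$, taken to be $0$ beyond the support. Put $\lambda_j=p_{(j)}-p_{(j+1)}$ for $j\le D$. If $\lambda_j>0$, the $j$ labels with the largest entries form a well-defined subset of $\operatorname{supp}p$. Let $v_j(p)$ be its first element in the order on $V$.

Place the numbers $\lambda_j$, padded with zeros, at the leaves of $\lceil D/k^h\rceil$ complete $k$-ary trees of depth $h$. There are at most $2D$ leaves and at most $D$ internal nodes. For a node $\nu$, let $\lambda_\nu$ be the largest number at a leaf below it. Assign weights as follows.

- A root $\nu$ has weight $\operatorname{clip}(4D\lambda_\nu-1)$.
- The children $\nu_1,\dots,\nu_k$ of an internal node have weights $G(\lambda_{\nu_1},\dots,\lambda_{\nu_k})$. Here $G$ is from Lemma 10, with $\sigma=1/(8Dh)$ and a fresh instance.

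Let $\omega_j$ be the smallest weight on the path from the root to leaf $j$. If $\omega_j>0$, then
$$\lambda_j>\frac1{4D}-h\sigma=\frac1{8D}.\tag{2}$$
Let $R^0(p)_v$ be the largest positive $\omega_j$ with $v_j(p)=v$, or $0$ if there is none. Define
$$R(p)_v=\max\big\{R^0(p)_v,\ \min(p_v,2p_{(D+1)})\big\}.$$

*$R$ is a pruning.* The support of $R(p)$ lies in that of $p$. If $p_{(D+1)}\ge1/2$, the second term attains $1$. Otherwise some $\lambda_j$ is at least $1/(2D)$, so some root has weight $1$. Following children of weight $1$ leads to a leaf with $\omega_j=1$.

*The size of the support.* If $|\operatorname{supp}p|\le D$, the second term vanishes. If there are no hits, each internal node has at most $0.9k$ children of positive weight. This gives the stated bound.

*The Lipschitz constant.* Each $\lambda_\nu$ is $2$-Lipschitz in $p$, and no copy of $G$ receives the output of another. So each $\omega_j$ is $\Lambda$-Lipschitz, where $\Lambda=384k^2N^2Dh\le D^{10}N^2$.

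Suppose $\|p-p'\|\le1/(16D)$ and $\omega_j(p)>0$. By (2), $p$ and $p'$ have the same top $j$ labels. So for $v=v_j(p)$,
$$R^0(p')_v\ge\omega_j(p')\ge\omega_j(p)-\Lambda\|p-p'\|.$$
By symmetry, $\|R^0(p)-R^0(p')\|\le\Lambda\|p-p'\|$. For more distant pairs this is immediate, since $\Lambda\ge16D$. Finally, the second term in $R$ is $2$-Lipschitz. ∎

### 3.4 Composing the Rounds

**Lemma 12.** *There is a constant $C_1\ge2$ such that for all integers $2\le s<d$ and all $K\ge1$ there is a pruning $R_s$ with the following properties.*

- *It is $(d^{\log s}K)^{C_1}$-Lipschitz.*
- *It is evaluated with one query to each of at most $d^2$ independent instances, whose hits are $K^{abs}$-hidden.*
- *If $|\operatorname{supp}p|\le d$ and no query is a hit, then $|\operatorname{supp}R_s(p)|\le s$.*

*Proof.* We compose rounds from Lemma 11. We maintain an integer bound $D$ on the support size, starting at $D=d$ and stopping once $D\le s$. A round of arity $k$ uses $N=N_0K^{s/k}$, so its hits are $K^{abs}$-hidden.

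If round $i$ has bound $D_i$ and arity $k_i$, the composition has Lipschitz constant at most $\prod_iD_i^{10}N_0^2K^{2s/k_i}$. It thus suffices to decrease $D$ in every round while ensuring
$$\sum_i\log D_i=O(\log s\cdot\log d)\qquad\text{and}\qquad\sum_i\frac1{k_i}=O\Big(\frac1s\Big).\tag{3}$$

*First stage.* Put $k=\lceil s^2\log d/\log D\rceil$ and $h=\lfloor\log D/\log k\rfloor$. As long as $h\ge14$, use these parameters. The new bound $D'$ is at most $2\cdot0.9^hD\le0.9^{h/2}D$, so
$$\log D'\le\Big(1-\frac1{30\log k}\Big)\log D.$$
For $j\ge0$, consider the rounds with $2^{-j-1}\log d<\log D\le2^{-j}\log d$. They have $2^js^2\le k\le2^{j+1}s^2$, so there are $O(j+\log s)$ of them. They contribute $O(j+\log s)\,2^{-j}\log d$ to the first sum in (3), and $O(j+\log s)\,2^{-j}s^{-2}$ to the second. Summing over $j$ gives the required bounds.

*Second stage.* From the first time that $h<14$, use $k=D$ and $h=1$, so that $D'=\lfloor0.9D\rfloor$. The arities decrease geometrically and exceed $s$. They therefore contribute at most $10/s$ to the second sum.

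They contribute $O(\log^2D_*)$ to the first sum, where $D_*\le\min\{d,(2s^2\log d)^{14}\}$ is the bound at the start of this stage. If $s\ge\log d$, this is $O(\log s\cdot\log d)$. Otherwise it is $O((1+\log\log d)^2)=O(\log d)$. ∎

It remains to treat all values of $t$ with a single pruning.

*Proof of Theorem A.* Put $K=L^{1/(3C_1)}$. Let $I$ be the set of powers of two $s$ with $2\le s<d$ and $d^{\log s}\le K$. We take $C\ge3C_1$. If $I$ is empty, there is nothing to prove and $R$ may be the identity. Otherwise $L\ge64$. Take independent prunings $R_s$, $s\in I$, from Lemma 12. Each is $L^{2/3}$-Lipschitz.

Given $p$, let $\alpha_s$ be the $(s+1)$-th largest entry of $R_s(p)$. Let $\beta_s$ be the minimum of $\alpha_{s'}$ over $s'<s$, with $\beta_2=1$, and let $\beta_\infty=\min_s\alpha_s$. Define
$$R(p)_v=\operatorname{clip}\Big(2\max\Big\{\max_{s\in I}\min\big(\beta_s,\,R_s(p)_v-\alpha_s\big),\ \min(\beta_\infty,p_v)\Big\}\Big).$$
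This map has Lipschitz constant at most $4L^{2/3}\le L$, and $\operatorname{supp}R(p)\subseteq\operatorname{supp}p$. The first $s$ with $\alpha_s\le1/2$ supplies an entry equal to $1$. If there is no such $s$, the last term does. So $R$ is a pruning.

The term indexed by $s$ is positive on at most $s$ labels. If $\alpha_s=0$, no later term is positive, and so
$$|\operatorname{supp}R(p)|\le2+4+\dots+s=2s-2.$$

Let $t$ be as in the theorem, and let $s$ be the largest power of two with $2s-2<t$. Then $t/4<s<t$ and $s\in I$. If $|\operatorname{supp}p|\le d$ and $|\operatorname{supp}R(p)|\ge t$, then $\alpha_s>0$, so evaluating $R_s(p)$ produces a hit.

Put $c=ab/(24C_1)$, so that $K^{abs}\ge L^{2ct}$. Consider an algorithm making at most $L^{ct}$ queries to $R$, and fix one instance $f$ of $R_s$. By sampling all other instances ourselves, we can simulate the algorithm with $L^{ct}$ queries to $f$. We can then compute the point at which $f$ is evaluated on the algorithm's output. This point is a hit with probability at most $L^{-2ct}$.

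A union bound over the instances bounds the success probability by $d^2L^{-2ct}$. This is at most $L^{-ct}$ when $C$ is large enough. ∎

## 4 Proofs of Theorem B and Corollary 4

*Upper bound in Theorem B.* Since $2t-4\le d$, we may restrict the cover $\varphi$ to a great subsphere $\mathbb S^{2t-4}$. The sets $\{x:\varphi(x)_v>1/2\}$ are open and antipodal-free, and they cover it. By Theorem 1, some point lies in $t$ of them. Every point within $1/(2L)$ of it lies in $t$ sets of $\varphi$. So it suffices to query a $1/(2L)$-net, which can be chosen of size at most $(1+4L)^{2t-3}$. ∎

*Lower bound in Theorem B.* Let $V=\{\pm1,\dots,\pm(d+1)\}$ and $\varphi(x)_{\pm i}=(\pm x_i)_+/\|x\|$. This cover is $2\sqrt{d+1}$-Lipschitz. Its sets are open hemispheres, and each point lies in at most $d+1$ of them.

Take $R$ from Theorem A, with parameters $d+1$ and $\sqrt L$. If $C$ is large enough, then Theorem A applies to $t$, and $R\circ\varphi$ is an $L$-Lipschitz antipodal-free cover. A query to it costs one query to $R$. If $x$ lies in $t$ of its sets, then $\varphi(x)$ belongs to the hidden set. ∎

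*Proof of Corollary 4.* For the upper bound, query all grid points of a face with $t$ vertices, and apply Sperner's lemma to that face.

For the lower bound, take $R$ from Theorem A with $V=[d]$ and $L=\varepsilon^{-1/2}$. Color $x$ by the first label at which $R(x/\|x\|)$ equals $1$. This is a Sperner coloring. The map $x\mapsto R(x/\|x\|)$ is $2dL$-Lipschitz, and $2dL\varepsilon<1$. So every color that appears within distance $\varepsilon$ of $x$ belongs to $\operatorname{supp}R(x/\|x\|)$. A solution therefore yields a point of the hidden set. ∎

## 5 Proofs of Theorems C and D

*Proof of Theorem C.* We run $\mathcal A_0$ on batches, as in [CMY23], and let a pruning choose among the frequent outputs. Fix a linear order on $V=\{\pm1\}^X$. The key is a pruning $R$ from Theorem A, with parameters $d$ and $L=M^{1/8}$. For a vector $P$ of probabilities indexed by $V$, put $\iota(P)_h=\operatorname{clip}(4dP(h)-1)$.

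> **The rule $\mathcal A$ with key $R$.**
>
> 1. Split the sample into $M$ batches of size $n_0$, and run $\mathcal A_0$ on each.
> 2. Let $\hat P(h)$ be the fraction of runs that output $h$, and put $\hat p=\iota(\hat P)$.
> 3. If $\hat p\in\Sigma(V)$, output the first $h$ with $R(\hat p)_h=1$. Otherwise output the result of the first run.

Fix a key and $\mathcal D\in\mathfrak D$. Let $P_{\mathcal D}(h)$ be the probability that $\mathcal A_0$ outputs $h$, and put $p_{\mathcal D}=\iota(P_{\mathcal D})$. Some hypothesis has probability at least $7/(8d)$, and those outside $\mathcal L_{\mathcal D}$ have probability at most $1/(8d)$. Hence $p_{\mathcal D}\in\Sigma(V)$ and $\operatorname{supp}p_{\mathcal D}\subseteq\mathcal L_{\mathcal D}$.

Apply Hoeffding's inequality to each member of $\mathcal L_{\mathcal D}$ and to the complement of the list. All these frequencies are within $M^{-1/4}$ of their means, except with probability $2(d+1)e^{-2\sqrt M}\le\delta$.

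We may assume $M\ge(8d)^8$. On this event, $\hat p$ is then in $\Sigma(V)$ and is supported in $\mathcal L_{\mathcal D}$, and
$$\|R(\hat p)-R(p_{\mathcal D})\|\le M^{1/8}\cdot4dM^{-1/4}\le1/2.$$
The output therefore lies in $\operatorname{supp}R(p_{\mathcal D})\subseteq\mathcal L_{\mathcal D}$. This proves the first item, and it also shows that
$$\ell_\delta(\mathcal A,\mathcal D)\le|\operatorname{supp}R(p_{\mathcal D})|\le d.$$

Each query of an auditor can be answered with at most one query to $R$. The vector $p_{\mathcal D}$ is determined by $\mathcal D$ without the key. So an auditor that finds $\mathcal D\in\mathfrak D$ with $\ell_\delta(\mathcal A,\mathcal D)\ge t$ finds a point of the hidden set in Theorem A. This proves the second item. ∎

*Proof of Theorem D.* The auditor searches a sphere of distributions of the kind used in [CCMY24].

Put $k=2t-2$. Choose $x_1,\dots,x_k\in X$ such that the convex hull of the restriction of $\mathcal H$ to these points contains a cube $z+[-\gamma,\gamma]^k$, with $\gamma>0$. In the first case of the theorem, take a shattered set, with $z=0$ and $\gamma=1$. In the second case, note that a finite-dimensional space contains only finitely many $\pm1$-valued functions. So the affine span of $\mathcal H$ has infinite dimension, and its restriction to some $k$ points is all of $\mathbb R^k$. In both cases we may assume $\varepsilon<\gamma/2$.

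Let $\Theta$ be the unit $\ell_1$-sphere in $\mathbb R^k$, identified radially with $\mathbb S^{2t-3}$. For $\theta\in\Theta$, let $\mathcal D_\theta\in\mathfrak D$ give mass $|\theta_i|$ to $(x_i,\operatorname{sign}\theta_i)$. The error of any hypothesis $g$ on $\mathcal D_\theta$ is $(1-\sum_i\theta_ig(x_i))/2$. The optimal error in $\mathcal H$ is at most $(1-\langle z,\theta\rangle-\gamma)/2$. So the excess errors of $g$ on $\mathcal D_\theta$ and $\mathcal D_{-\theta}$ sum to at least $\gamma>2\varepsilon$.

Let $P_\theta$ be the output distribution of $\mathcal A$ on $\mathcal D_\theta$. Any $g$ with $P_\theta(g)>\frac1{2t}$ has excess error at most $\varepsilon$ on $\mathcal D_\theta$. Hence the open sets $U_g=\{\theta:P_\theta(g)>\frac1{2t}\}$ are antipodal-free. Put
$$u(\theta)=1-\max_{|\mathcal L|\le t-1}P_\theta(\mathcal L).$$
Suppose $u<\frac1{2t}$ everywhere. Then the sets $U_g$ cover $\Theta$. Theorem 1, applied to a finite subcover, gives a point in $t$ of them. At that point $u>\frac1{2t}$, a contradiction. So $u\ge\frac1{2t}$ somewhere.

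The total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $n\|\theta-\theta'\|_1$. Take an $\ell_1$-net of $\Theta$ of radius $1/(8tn)$ and size at most $(1+16tn)^k$. Some net point has $u\ge\frac3{8t}$.

The lists of size at most $t-1$ form a family of VC dimension at most $t-1$. By uniform convergence, $\operatorname{poly}(t,\log n)$ runs per net point estimate all values of $u$ on the net to within $\frac1{16t}$, with probability at least $2/3$. The point with the largest estimate then has $u\ge\frac1{4t}$, and the auditor outputs its distribution.

For $t=2$, the auditor bisects instead. At each tested $\theta$, it estimates all output probabilities to within $0.01$. If no estimate reaches $0.8$, then $u(\theta)\ge0.19$, and it outputs $\mathcal D_\theta$. Otherwise $\theta$ has a dominant hypothesis, of probability at least $0.79$. Antipodal points cannot share a dominant hypothesis, and points within $\ell_1$-distance $1/(2n)$ cannot have different ones. So bisection along an arc from $\theta$ to $-\theta$ stops after $O(\log n)$ tests. Each test needs $O(\log\log n)$ runs for all estimates to be correct with probability $2/3$. ∎
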